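# LINEAR INTERVAL INEQUALITIES OVER NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\mathbb R^n$ be compact or a finite union of convex polyhedra. We show that solvability in $X$ of each realization of a system of linear interval inequalities always implies a common solution in $X$ exactly when $X$ contains every point at which a segment with ends in $X$ crosses a coordinate hyperplane. If each realization has a solution with at most $k$ nonzero entries, $2\le k\le n$, then some common solution has at least $\lceil (n-k)/(k-1)\rceil$ zero entries, and this is sharp. For rational data, checking this hypothesis takes polynomial time if $k\le2$ and is $\forall\mathbb R$-complete for each fixed $k\ge3$.

## 1 Introduction

Let $A^I=[\underline A,\overline A]$ be an $m\times n$ interval matrix and $b^I=[\underline b,\overline b]$ an interval vector. The *realizations* of

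$$A^Ix\le b^I \tag{1}$$

are the systems $Ax\le b$ with $A\in A^I$, $b\in b^I$, and a *strong solution* is a vector satisfying all of them. Extending the terminology of Rohn and Kreslová [11] to a set $X\subseteq\mathbb R^n$, we say that (1) is

1. *weakly solvable in $X$* if every realization has a solution in $X$,
2. *strongly solvable in $X$* if $X$ contains a strong solution.

(Much of the later literature uses the name strong solvability for the first property.)

By [11], the two properties coincide for $X=\mathbb R^n$. This leaves open what a common solution inherits from the individual ones. For instance, if every realization can be solved with few nonzero entries, can they all be solved at once with few nonzero entries?

For compact $X$, Theorem 1 determines the smallest set in which a strong solution is guaranteed by weak solvability in $X$. Theorem 2 characterizes, among compact sets and finite unions of convex polyhedra, those in which the two properties coincide. Convexity turns out to be far from necessary. Theorem 3 answers the question about nonzero entries exactly. Two nonzero entries are always inherited, whereas three may grow to $\lfloor (n+3)/2\rfloor$ and no further. Theorem 4 shows that the complexity of weak solvability jumps at the same place. Earlier work is discussed in Section 3.

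## 2 The results

We call a row or column *exact* if all its intervals are single points. In the Proposition and in Theorems 1–3 we fix $n$ and a set $D\subseteq\{1,\dots,n\}$, and consider systems (1), with any number of rows, whose columns outside $D$ are exact. The choice $D=\{1,\dots,n\}$ imposes no restriction. A finite union of closed convex polyhedra is called *piecewise polyhedral*.

We take two things from [11]. The first is the fact that the strong solutions of (1) are precisely the vectors $y^1-y^2$ with

$$\overline Ay^1-\underline Ay^2\le\underline b,\qquad y^1\ge0,\quad y^2\ge0. \tag{2}$$

The second is a class of matrices. We call $A\in A^I$ a *staircase matrix* if for each column $j$ there is an index $i_j$ such that $A_{ij}=\underline A_{ij}$ for $i<i_j$ and $A_{ij}=\overline A_{ij}$ for $i>i_j$.

With $X\subseteq\mathbb R^n$ we associate a set $X^*$ as follows. Choose $J\subseteq D$, put $r=|J|$, and choose $x^0,\dots,x^r\in X$ such that the square system

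$$\sum_{i=0}^r\lambda_i=1,\qquad \sum_{i=0}^r\lambda_ix^i_j=0\quad(j\in J) \tag{3}$$

is nonsingular and its solution $\lambda$ is positive. Then $X^*$ consists of all vectors $\sum_i\lambda_ix^i$ obtained in this way. The case $r=0$ gives the points of $X$. The case $r=1$ gives the points

$$\frac{u_jv-v_ju}{u_j-v_j},\qquad u,v\in X,\quad j\in D,\quad u_j>0>v_j, \tag{4}$$

at which the segment from $u$ to $v$ crosses the hyperplane $x_j=0$. We say that $X$ is *closed under elimination* if it contains all the points (4).

**Proposition.** *Suppose that $Ax\le\underline b$ has a solution in $X$ for every staircase matrix $A\in A^I$.*

(a) *If $X$ is compact, then (1) is strongly solvable in $X^*$.*

(b) *For arbitrary $X$, (1) is strongly solvable in every piecewise polyhedral set $Y\supseteq X^*$.*

*Proof.* For $z\in[0,1]^n$ put

$$A(z)_{ij}=\underline A_{ij}+\min\{1,\max\{0,\,mz_j-m+i\}\}\,(\overline A_{ij}-\underline A_{ij}).$$

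The matrix $A(z)$ is continuous in $z$ and runs precisely through the staircase matrices. Its $j$-th column is that of $\underline A$ if $z_j=0$ and that of $\overline A$ if $z_j=1$.

(a) The sets $X(z)=\{x\in X;\ A(z)x\le\underline b\}$ are nonempty, and the map $z\mapsto X(z)$ has a compact graph. By Carathéodory's theorem, so has $z\mapsto\operatorname{conv}X(z)$. Let $Z(x)$ be the set of maximizers of $w^Tx$ over $w\in[0,1]^n$. The map

$$(z,x)\mapsto Z(x)\times\operatorname{conv}X(z)$$

sends each point of the compact convex set $[0,1]^n\times\operatorname{conv}X$ to a nonempty convex subset of it, and has a closed graph. By Kakutani's theorem [7] it has a fixed point $(z,\hat x)$. Define

$$O=\{x;\ x_j\le0\text{ for }j\in D\text{ with }z_j<1,\ \ x_j\ge0\text{ for }j\in D\text{ with }z_j>0\}.$$

Since $z\in Z(\hat x)$, we have $\hat x\in O$. Thus $O$ meets $\operatorname{conv}X(z)$.

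If $x\in O$ and $j\in D$, then $x_j>0$ implies $z_j=1$, and $x_j<0$ implies $z_j=0$. The remaining columns being exact, we get $Ax\le A(z)x$ for all $A\in A^I$. Hence every point of $O\cap\operatorname{conv}X(z)$ is a strong solution.

Now choose $x^0,\dots,x^r\in X(z)$ whose convex hull meets $O$, with $r$ as small as possible. Let $\lambda$ be a vertex of the polytope

$$\Big\{\lambda\in\mathbb R^{r+1};\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix^i\in O\Big\}.$$

By minimality of $r$, all $\lambda_i$ are positive. Since $\lambda$ is a vertex, the equation $\sum_i\lambda_i=1$ can be completed to $r+1$ linearly independent active constraints, and the $r$ added ones must come from the definition of $O$. Together they form a nonsingular system (3). So the strong solution $\sum_i\lambda_ix^i$ belongs to $X^*$.

(b) Let $\varepsilon>0$ and $e=(1,\dots,1)^T$. The relatively open sets $\{z;\ A(z)x<\underline b+\varepsilon e\}$, $x\in X$, cover $[0,1]^n$. Choose a finite subcover, indexed by $F\subseteq X$. By (a), the system $A^Ix\le\underline b+\varepsilon e$ has a strong solution in $F^*\subseteq X^*\subseteq Y$.

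One of the finitely many polyhedra forming $Y$, say $\{x;\ Cx\le c\}$, contains such a solution for arbitrarily small $\varepsilon$. For these $\varepsilon$, by (2), the system

$$\overline Ay^1-\underline Ay^2\le\underline b+\varepsilon e,\qquad C(y^1-y^2)\le c,\qquad y^1\ge0,\quad y^2\ge0$$

is solvable. The set of all $\varepsilon$ for which it is solvable is a projection of a polyhedron, so it is closed and contains $0$. This gives a strong solution of (1) in $Y$. ∎

Our two main theorems say that $X^*$ cannot be replaced by a smaller set, and that the equality $X^*=X$ can be tested on pairs of points.

**Theorem 1** *Let $X,Y\subseteq\mathbb R^n$, where $X$ is compact or $Y$ is piecewise polyhedral. Then every system (1) weakly solvable in $X$ is strongly solvable in $Y$ if and only if $X^*\subseteq Y$.*

**Theorem 2** *For a compact or piecewise polyhedral set $X$, the following are equivalent:*

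(i) *every system (1) weakly solvable in $X$ is strongly solvable in $X$;*

(ii) *$X$ is closed under elimination;*

(iii) *whenever (1) is not strongly solvable in $X$, there is a staircase matrix $A_0\in A^I$ such that $A_0x\le\underline b$ has no solution in $X$.*

*Proof of Theorems 1 and 2.* The "if" part of Theorem 1 follows from the Proposition. For the converse, let $x^*\in X^*$ be given by $J$, $x^0,\dots,x^r$ and $\lambda$. Consider the system

$$x\in\operatorname{conv}\{x^0,\dots,x^r\},\qquad \sum_{j\in J}[-1,1]\,x_j\le0, \tag{5}$$

where the first condition is written as finitely many exact inequalities. For any numbers $a_j\in[-1,1]$, (3) gives

$$\sum_i\lambda_i\sum_{j\in J}a_jx^i_j=0.$$

So at least one $x^i$ solves the corresponding realization, and (5) is weakly solvable in $X$. A strong solution of (5) satisfies $\sum_{j\in J}|x_j|\le0$. Its coefficients as a convex combination of the $x^i$ therefore solve (3), and it equals $x^*$. Thus strong solvability of (5) in $Y$ forces $x^*\in Y$, which proves Theorem 1.

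In Theorem 2, (iii) clearly implies (i), and (i) implies (ii) by Theorem 1 with $Y=X$. Assume (ii). In view of the Proposition, (iii) will follow once we show $X^*\subseteq X$.

Let $F\subseteq X$ be finite and $j\in D$. Each vertex of the section of $\operatorname{conv}F$ by the hyperplane $x_j=0$ is either a vertex of $\operatorname{conv}F$ or a point where an edge of $\operatorname{conv}F$ crosses the hyperplane. In both cases it lies in $X$. Hence the section is again the convex hull of a finite subset of $X$.

Given $x^*\in X^*$ as above, start with $F=\{x^0,\dots,x^r\}$ and take these sections successively for all $j\in J$. The last one is $\{x^*\}$, so $x^*\in X$. ∎

Let $S_k$ denote the piecewise polyhedral set of vectors with at most $k$ nonzero entries. Besides convex sets and subsets of an orthant, the following sets are closed under elimination.

- **The sets $S_0$, $S_1$, $S_2$.** In (4), each of $u,v$ spends one nonzero entry on the position $j$, where the result vanishes.
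- **The set $S_{n-1}$.** Every point (4) has a zero entry.
- **The vectors with at most one negative entry.** Here $v$ is nonnegative outside position $j$, so (4) can be negative only where $u$ is.

Intersections preserve the property. On the other hand, $\mathbb Z^n$ lacks it if $n\ge2$ and $D\neq\emptyset$, as the pair $(1,0)$, $(-1,1)$ illustrates. For the sets $S_k$, Theorem 1 allows us to measure the failure exactly.

**Theorem 3** *Let $2\le k\le n$, $d=|D|$ and*

$$s=\min\Big\{k+(k-2)d,\ \ n-\Big\lceil\frac{n-k}{k-1}\Big\rceil\Big\}.$$

*Every system (1) weakly solvable in $S_k$ is strongly solvable in $S_s$. There is a system, with at most one inexact row, which is weakly solvable in $S_k$ and whose only strong solution has exactly $s$ nonzero entries.*

*Proof.* Note that $s$ is the largest integer $t$ satisfying

$$t\le k+(k-2)\min\{d,\,n-t\}. \tag{6}$$

Let $x\in S_k^*$ be given by $J$, $x^0,\dots,x^r$ and $\lambda$, and let it have $t$ nonzero entries. For $j\in J$, the row $(x^0_j,\dots,x^r_j)$ of (3) is nonzero and orthogonal to the positive vector $\lambda$, so it has at least two nonzero entries. The vectors $x^i$ have at most $(r+1)k$ nonzero entries altogether, and at least $2r$ of these occupy positions in $J$, where $x$ vanishes. Hence

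$$t\le(r+1)k-2r=k+(k-2)r.$$

Since $r\le d$ and $r\le n-t$, (6) holds. Thus $S_k^*\subseteq S_s$, and the first assertion follows from Theorem 1.

For the second, put $r=\min\{d,n-s\}$. After renumbering, $J=\{1,\dots,r\}\subseteq D$. Start with zero vectors $x^0,\dots,x^r$ and set $x^{j-1}_j=1$, $x^j_j=-1$ for $j\in J$. Each vector now has at most two nonzero entries. Without leaving $S_k$, there is room for $(r+1)k-2r$ more in total, which is at least $s$ by (6). So for each position $r+1,\dots,r+s$ we can place a $1$ there in exactly one of the vectors, keeping all of them in $S_k$.

The system (3) now has the unique solution $\lambda_i=1/(r+1)$, and $\sum_i\lambda_ix^i$ has exactly $s$ nonzero entries. The corresponding system (5) has the required properties. ∎

In particular, if $D\ne\emptyset$, weak and strong solvability in $S_k$ are equivalent precisely for $k\le2$ and $k\ge n-1$.

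When $X=Q_1\cup\dots\cup Q_N$ is closed under elimination and the $Q_l$ are convex polyhedra given by inequalities, Theorem 2 yields a test.

**Algorithm** (for weak solvability in such a set $X$).

1. For $l=1,\dots,N$, solve (2) with the added constraint $y^1-y^2\in Q_l$.
2. If one of these systems has a solution, stop: $y^1-y^2$ is a strong solution in $X$.
3. Otherwise stop: (1) is not weakly solvable in $X$, and some staircase realization has no solution there.

For any fixed $k$, Step 1 applied to the coordinate subspaces forming $S_k$ decides *strong* solvability in $S_k$ in polynomial time. Weak solvability behaves differently.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over the reals. The class $\forall\mathbb R$ of their complements contains coNP. We use the result of [1, Theorem 7] that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

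$$\xi=1,\qquad \xi+\eta=\zeta,\qquad \xi\eta=1 \tag{7}$$

has a solution with all variables in $[\frac12,2]$.

**Theorem 4** *Let $k$ be fixed, and let the input be a system (1) of any size with rational data. Weak solvability in $S_k$ is decidable in polynomial time if $k\le2$. It is $\forall\mathbb R$-complete if $k\ge3$, even when all but two rows are exact.*

*Proof.* The Algorithm settles the case $k\le2$. For any $k$, by the Farkas lemma, weak solvability fails if and only if there are $A\in A^I$ and, for each set $T$ of at most $k$ columns, a vector $y\ge0$ with $\underline b^{\,T}y<0$ that is orthogonal to those columns of $A$. This is an existential sentence of polynomial length, so the problem is in $\forall\mathbb R$.

It suffices to prove hardness for $k=3$, since we can append $k-3$ unknowns forced to equal $1$. Given a system (7), we construct a system (1) which is weakly solvable in $S_3$ exactly when (7) has no solution in the prescribed range.

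*Step 1: separating the variables.* Replace $\xi=1$ by $\xi\xi=1$. Write each equation as two inequalities $\sigma(\xi+\eta-\zeta)\ge0$ or $\sigma(\xi\eta-1)\ge0$, with $\sigma=\pm1$.

We use variables of two kinds, all ranging over $[\frac12,2]$. The original variables are of the first kind. Replace each occurrence of a variable $\xi$ in these inequalities by a new variable $\xi'$, which is of the second kind if it is the second factor of a product and of the first kind otherwise. If the left-hand side increases in this occurrence, add a chain $\xi'\le\dots\le\xi$. Otherwise add a chain $\xi'\ge\dots\ge\xi$. Each chain consists of two or three inequalities and has new intermediate variables, chosen so that the kinds alternate.

A solution of (7) extends to the new system by making each chain constant. Conversely, by monotonicity, the original variables of any solution of the new system satisfy (7). Each inequality of the new system, which we call a *condition*, has one of the forms

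$$\text{(A)}\ \ \sigma(p+p'-p'')\ge0,\qquad \text{(B)}\ \ \sigma(pq-1)\ge0,\qquad \text{(C)}\ \ \sigma(p-q)\ge0,$$

where $p,p',p''$ are distinct variables of the first kind and $q$ is of the second kind. In the graph joining each condition to its variables, every cycle traverses at least two whole chains. It therefore contains at least four conditions of type (C).

*Step 2: the two inexact rows.* Introduce an unknown $x_p$ or $x_q$ for each variable, and an unknown $x_g$ for each condition $g$ of type (B) or (C). The first two rows of our system are as follows, $\sigma$ being the sign in $g$:

| | $x_p$ | $x_q$ | $x_g$, type (B) | $x_g$, type (C) | right-hand side |
|---|---|---|---|---|---|
| row 1 | $p$ | $1$ | $0$ | $-\sigma$ | $-1$ |
| row 2 | $0$ | $-1-q$ | $-\sigma$ | $\sigma$ | $0$ |

Each variable occurs in exactly one coefficient. So these are interval rows, whose realizations correspond to the assignments of values in $[\frac12,2]$ to the variables.

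For each condition $g$ and $t\in[\frac12,2]$, define a vector $w_g(t)$ with three nonzero entries. The following table gives these entries and the values of the two left-hand sides at $w_g(t)$:

| type | nonzero entries | row 1 | row 2 |
|---|---|---|---|
| (A) | $(x_p,x_{p'},x_{p''})=(\sigma,\sigma,-\sigma)$ | $\sigma(p+p'-p'')$ | $0$ |
| (B) | $(x_p,x_q,x_g)=(\sigma t,-\sigma,1+t)$ | $\sigma(pt-1)$ | $\sigma(q-t)$ |
| (C) | $(x_p,x_q,x_g)=(\sigma,\sigma,1+t)$ | $\sigma(p-t)$ | $\sigma(t-q)$ |

Let $K_g$ be the set of nonnegative multiples of the vectors $w_g(t)$. It is the convex cone generated by $w_g(\frac12)$ and $w_g(2)$. Its nonzero points have a common support, and different conditions have different supports.

Some point of $K_g$ satisfies both rows exactly when, for some $t$, the value in row 1 is negative and the value in row 2 is nonpositive. We claim that this happens exactly when $g$ is violated. For (A) this is clear. If a condition (B) or (C) is violated, take $t=q$. Conversely, add to the first value $p$ times the second in case (B), or the second itself in case (C). The result is negative and equals the left-hand side of $g$.

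*Step 3: the sparse points of $K=\sum_gK_g$.* We claim that

$$K\cap S_3=\bigcup_gK_g. \tag{8}$$

Only "$\subseteq$" needs proof. Write a nonzero $x\in K\cap S_3$ as $\sum_{g\in G}x^g$ with $0\ne x^g\in K_g$. Each $g\in G$ of type (C) makes the entry $x_g$ positive, so $G$ contains at most three such conditions. By Step 1, the graph joining each $g\in G$ to the three unknowns in its support is a forest.

This forest has at least $|G|$ vertices of degree three, hence at least $|G|+2$ leaves. A leaf is an unknown lying in the support of exactly one $x^g$, so $x$ is nonzero there. Thus $|G|+2\le3$, which proves (8).

*Step 4: the exact rows.* Let $T$ be a set of three unknowns and $L_T$ the corresponding coordinate subspace. By (8), $K\cap L_T$ is $K_g$ if $T$ is the support of some $K_g$, and is $\{0\}$ otherwise. In either case we can write down a description of it within $L_T$ by a bounded number of homogeneous inequalities with bounded integer coefficients.

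By the Farkas lemma, each of these inequalities extends, by suitable coefficients outside $T$, to a homogeneous inequality valid on $K$. Validity is a linear constraint on these coefficients for each generator of $K$, so they can be found in polynomial time by linear programming. Append the extended inequalities, for all $T$, as exact rows. The points of $S_3$ satisfying them are precisely those of (8).

By Step 2, a realization now has a solution in $S_3$ exactly when its assignment violates some condition. Hence the system is weakly solvable in $S_3$ exactly when (7) has no solution with all variables in $[\frac12,2]$. ∎

## 3 Concluding remarks

The following remarks relate the results to earlier work and indicate their limits.

1. Theorem 2 with $X=\mathbb R^n$ contains Theorems 1 and 2 of [11], which were proved there by the Farkas lemma. Hladík [5] proved the equivalence when some unknowns are nonnegative and the others free, and extended it in [6] to a class of systems with quantified coefficients. The case $X=\mathbb R^n_+$ is attributed in [6] to Machost.

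2. In robust optimization, the corresponding equivalence for constraint-wise uncertainty is due to Ben-Tal and Nemirovski [3] and Ben-Tal et al. [2]. Marandi and den Hertog [8] extended it to nonlinear problems. When the coefficients of the adjustable unknowns are uncertain, these results work over convex sets. For a nonconvex set with only the objective uncertain, the minimax theorem leads to a static problem over the convex hull [12, Proposition A.4]. Theorem 1 identifies the part of the convex hull that is needed for interval systems. This matters for Theorem 3, since $\operatorname{conv}S_k=\mathbb R^n$ for $k\ge1$.

3. The fixed point argument in the Proposition is modelled on Kakutani's proof of the minimax theorem [7], and the passage to a vertex is the usual Carathéodory argument. The operation (4) is the basic step of the double description method [9]. If sign patterns are read as clauses, it corresponds to the Davis–Putnam elimination rule [4]. The set $S_2$ and the vectors with at most one negative entry are then analogues of two-literal clauses and, up to sign, Horn clauses.

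4. The assumption on $X$ in Theorem 2 cannot be weakened to closedness, even for convex sets. Take
$$X=\{x\in\mathbb R^3;\ x_2\ge0,\ x_3\ge0,\ x_2x_3\ge(x_1+1)^2\}$$
and the inequality $[-1,1]x_1+x_2\le0$. The realization with coefficient $a=0$ is solved by $(-1,0,0)$, and that with $a\ne0$ by $(-1/a,\,1,\,(1-1/a)^2)$. A strong solution in $X$ would have $x_1=x_2=0$, which is impossible.

5. Poss et al. [10] classify the complexity of robust linear problems with a fixed recourse matrix. There, hardness for the theory of the reals comes from uncertainty that depends on the decisions. In Theorem 4 it comes from independent intervals and a bound of three nonzero entries. Applied to the equations $\xi\eta=1$, $\eta+\eta=\xi$, which force $\xi=\sqrt2$, our construction gives a system with rational data that is not weakly solvable in $S_3$, although each of its rational realizations has a solution in $S_3$.
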